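\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Photon Counting Can Outperform Every Homodyne Controller by an Unbounded Factor in Fault-Tolerant Control of Linear Quantum Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Measurement-based controllers for linear quantum systems are normally built from homodyne detectors. We show that this choice can be arbitrarily far from optimal. We consider stable plants with vacuum inputs, all of whose outputs are detected, subject to faults made of finitely many harmonics of known frequencies. For every such plant and every identifiable fault model, a controller with photon counters and no quantum memory has an asymptotic error covariance of at most $2+\eta$ times the quantum Cram\'er--Rao bound, for any $\eta>0$. Without quantum memory, the constant $2$ cannot be improved in general. For $k$ harmonics, there is a one-mode plant on which every homodyne controller, even an adaptive nonlinear one, loses a factor of at least $k-\eta$. We also construct stationary linear-quadratic-Gaussian problems in which homodyne controllers remove almost none of the fault power while a counting controller removes almost all of it.
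\end{abstract}

\textbf{Index Terms---} Linear quantum stochastic system, fault-tolerant control, photon counting, LQG control, quantum Fisher information.

\section{Introduction}\label{sec:intro}
A fault in a quantum device, such as a stray force or a spurious modulation of a laser, acts as an unknown classical input. For linear quantum stochastic systems, Wang and Dong \cite{WD} proposed to measure the output with homodyne detectors, estimate the fault with a linear observer, and cancel it through a modulator. They gave sufficient conditions for a prescribed error bound and left the optimization of that bound open. The same architecture underlies measurement-based linear-quadratic-Gaussian (LQG) control \cite{WM}, \cite{DJ}, where the choice of detector has been optimized within the homodyne class \cite{WDo}. Since the plant is linear and the noise is Gaussian, one may expect this restriction to cost little. We ask whether that is so, and how well a controller can do if it stores only classical information.

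When the receiver is unrestricted, the limits of estimation are known. The quantum Cram\'er--Rao bound for waveforms \cite{TWC} is attainable within a factor of two in lossless linear systems \cite{Miao}. Gardner \emph{et al.} \cite{Gardner} found the exact limit at each frequency and a narrowband realization, leaving the broadband measurement for future work. Receivers that undo the correlations of the output field use quantum memory, in the form of filter cavities \cite{Kimble} or coherent absorbers \cite{YHP}, \cite{GGG2}. Without such memory, a modulated local oscillator can be matched to one waveform \cite{VZ} or to successive samples of it \cite{DKV}. Photon counting is known to beat homodyne detection for estimating a noise power \cite{Ng}, \cite{McC}, whereas a fault enters through the mean of the field. For finite-dimensional pure states, randomized entangled measurements recover a constant fraction of the quantum Fisher information matrix \cite{ZC}; see \cite{Mao} for few-qubit measurements. Here the field is entangled across time and must be measured as it arrives.

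We treat stable plants with vacuum inputs, fully detected outputs and classical actuation. For identifiable faults with finitely many known frequencies, photon counting comes asymptotically within a factor $2+\eta$ of the quantum Cram\'er--Rao bound (Theorem \ref{th:count}). The constant does not depend on the plant or on the number of frequencies, and it is the best universal constant without quantum memory (Theorem \ref{th:sharp}). For homodyne controllers there is no universal constant, even on one-mode plants (Theorem \ref{th:hom}). With slowly varying Gaussian amplitudes, the gap becomes an unbounded cost ratio in a stationary LQG problem (Theorem \ref{th:lqg}). In Witsenhausen's example \cite{Wit}, linear control fails because two controllers have different information. Here there is one controller with perfect recall, and the failure comes from the choice of measurement.

The construction uses three earlier ideas: counting against a weak reference displacement \cite{GGG1}, \cite{GGG2}, purification of quantum trajectories \cite{MK}, and two-step estimation \cite{GM}. The new ingredient is conservation of photon number parity. It lets the controller recognize that a weak signal has added one photon to the input, however many photons the plant itself emits.

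Section \ref{sec:pre} collects notation and standard facts. Section \ref{sec:model} defines the faults and the controllers. Section \ref{sec:main} contains the theorems and their proofs. Section \ref{sec:design} summarizes the design and discusses an example, and Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for a Hilbert space or operator norm, and $\|\cdot\|_1$ for the trace norm. Inner products are linear in the second argument. For real vectors, $a\wedge b=ab^T-ba^T$. The matrix $\Theta$ is block diagonal with blocks $\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, and its size is set by the context. Pairing quadratures identifies $\R^{2m}$ with $\C^m$. The letter $c$ denotes positive constants that depend only on the plant and may change from line to line.

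\subsection{Linear quantum stochastic systems and photon counting}
A linear quantum system with $m$ field channels has the form \cite{JNP}
\begin{equation}\label{eq:free}
dx=Ax\,dt+B\,dw,\qquad dy=Cx\,dt+dw .
\end{equation}
Here $[x,x^T]=2i\Theta$, the vacuum input satisfies $dw\,dw^T=(I+i\Theta)dt$, and physical realizability means that $A\Theta+\Theta A^T+B\Theta B^T=0$ and $B\Theta=-\Theta C^T$. Let $A$ be Hurwitz. The frequency response $\Xi(\omega)=I+C(i\omega I-A)^{-1}B$ is then bounded. It satisfies $\Xi\Theta\Xi^*=\Theta$, so it is invertible. The plant has a centered Gaussian stationary state $\rho_\infty$.

The dynamics is given by a unitary cocycle $U$ on the plant space $\mathcal H$ tensored with Fock space \cite{Par}. The Hamiltonian is quadratic and the coupling is linear. Hence $U$ commutes with the parity of the total photon number of plant and field.

The Fock space over $[0,t]$ is $L^2(\Omega_t,da)$, where $\Omega_t$ is the set of finite records of click times and channels. The empty record $\emptyset$ is an atom of mass one. Let $\I_a\rho$ be the unnormalized plant state given the record $a$, for vacuum input and initial state $\rho$. The map $\I_a$ sends operators of rank one to operators of rank at most one. For concatenated records, $\I_{(a,b)}\rho=\I_b\I_a\rho$ almost everywhere. The unconditional evolution is $\mathcal T_t\rho=\int_{\Omega_t}\I_a\rho\,da$.

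We use two standard formulas for finitely many modes. A Gaussian state with covariance $V$ has purity $(\det V)^{-1/2}$. If a subsystem $y$ of a centered Gaussian state is projected on the vacuum, the probability is $\det((V_{yy}+I)/2)^{-1/2}$, and the remaining state is Gaussian with covariance
\begin{equation}\label{eq:schur}
V_{xx}-V_{xy}(V_{yy}+I)^{-1}V_{yx}.
\end{equation}

\section{Model Description and Problem Formulation}\label{sec:model}
With a classical fault $f$ and a classical compensating signal $u$, the plant is
\begin{equation}\label{eq:plant}
dx=Ax\,dt+B\,dw+B_f(f+u)\,dt,\qquad dy=Cx\,dt+dw+D_f(f+u)\,dt .
\end{equation}

\begin{assumption}\label{as:plant}
The system \eqref{eq:free} is physically realizable, $A$ is Hurwitz, and $w$ is in the vacuum state. The plant has run with $u=0$ since $t=-\infty$. From time $0$ on, the whole field $y$ reaches the controller.
\end{assumption}

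Assumption \ref{as:plant} is in force throughout.

\begin{assumption}\label{as:fault}
The fault is $f(t)=C_fe^{\Lambda t}\theta$, where $C_f$ and $\Lambda=-\Lambda^T$ are known and $\theta\in\R^d$ is unknown, with $|\theta|\le\alpha$ for some $\alpha>0$. For $\theta\ne0$, the mean output signal $\mu_\theta(t)$ caused by $f$ is not identically zero.
\end{assumption}

These faults have bounded amplitude and bounded rate, so they form a subclass of those in \cite{WD}. Since $\Xi$ is invertible, $\mu_\theta$ is the steady-state response of \eqref{eq:free} to an input displacement $\nu_\theta$ with the same frequencies. Define $\J>0$ by
\begin{equation}\label{eq:J}
\int_0^t|\nu_\theta|^2dt'=t\,\theta^T\J\theta+O(|\theta|^2).
\end{equation}
A time shift replaces $\theta$ by $e^{\Lambda t}\theta$, so $\J$ commutes with $\Lambda$. In the proofs we change coordinates so that $\J=I$. The change in the shape of the set $|\theta|\le\alpha$ is harmless, because our upper bounds are uniform on $\R^d$ and our lower bounds hold on every ball.

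\begin{definition}\label{def:ctrl}
A \emph{controller} measures $y$ causally and computes $u$ from the outcomes. It may use classical randomness and quantum memory.
\begin{enumerate}
\item It is \emph{classical} if, for every $\Delta>0$, it can be realized by separate measurements on successive time intervals of length $\Delta$, each chosen from the earlier outcomes.
\item It is a \emph{homodyne controller} if its record is $dy_m=G(t)[dy^T\ d\tilde w^T]^T$, where $\tilde w$ consists of finitely many auxiliary vacuum fields, $G\Theta G^T=0$ and $GG^T=I$. The matrix $G(t)$ may depend on the past record, and the signal processing is arbitrary.
\item It is a \emph{counting controller} if it adds a known coherent signal to $y$ and records photon arrival times. It may use heterodyne detection during a fraction of time that tends to zero.
\end{enumerate}
\end{definition}

Homodyne and counting controllers are classical. The condition $GG^T=I$ is only a normalization of the record. The homodyne class therefore includes heterodyne detection, static squeezers and the architecture of \cite{WD}, in which $G$ is constant. We use the usual model of a well-posed homodyne loop: its record has the same law as in the classical system in which $w$ and $\tilde w$ are Wiener processes \cite{WM}, \cite{DJ}. For adaptive $G$, the conditional law is given by the Kalman filter evaluated along the realized path of $G$ \cite[Ch.~12]{LS}.

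The signal $u$ only adds a known displacement to the output, which can be subtracted at the detector. When analyzing measurements we may therefore take $u=0$.

Under Assumption \ref{as:fault}, the controller forms an estimate $\hat\theta_t$ and applies $u(t)=-C_fe^{\Lambda t}\hat\theta_t$. Its \emph{error factor} is
\begin{equation}\label{eq:gamma}
\gamma=\limsup_{t\to\infty}\ \sup_{|\theta|\le\alpha}\ \frac td\,\E_\theta\big[(\hat\theta_t-\theta)^T\J(\hat\theta_t-\theta)\big].
\end{equation}
Let $\J=I$, and let $F_t$ be the Fisher information matrix of the record up to time $t$. The van Trees inequality \cite{GL} gives $\sup_\theta\E_\theta|\hat\theta_t-\theta|^2\ge d^2/(\sup_\theta\Tr F_t+I_0)$, where $I_0$ is the information of a fixed smooth prior. Hence
\begin{equation}\label{eq:vt}
\sup_\theta\Tr F_t\le\beta t+O(1)\quad\Longrightarrow\quad\gamma\ge d/\beta .
\end{equation}

The output on $[0,t]$ is obtained by a fixed channel from a displaced copy of $\rho_\infty$ and a coherent input with mean $\nu_\theta$. By \eqref{eq:J}, these have quantum Fisher information $t\J+O(1)$. This bounds $F_t$ for every measurement \cite{Hol}, so every controller has $\gamma\ge1$. We call $\J^{-1}/t$ the quantum Cram\'er--Rao bound.

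\textbf{Problem 1}: Find the smallest error factor that can be guaranteed for all plants and faults satisfying Assumptions \ref{as:plant} and \ref{as:fault}, first by classical controllers and then by homodyne controllers.

\section{Main Results}\label{sec:main}
We show that the answers to Problem 1, understood as infima, are $2$ and $\infty$.

\subsection{Counting controllers}
Four lemmas lead to the first theorem. Lemma \ref{lem:gauss} gives continuity and mixing. Lemma \ref{lem:pure} shows that a long counting record nearly determines a pure plant state of definite parity. Lemma \ref{lem:odd} uses this at both ends of a time block, and Lemma \ref{lem:block} turns the result into an estimator.

\begin{lemma}\label{lem:gauss}
The fault-free system has the following properties.
\begin{enumerate}
\item[(a)] Let $Z$ be a bounded observable of the stationary output on $[0,T]$, and displace the output by $\mu\in L^2$. The first and second derivatives of $\mu\mapsto\E_\mu Z$ in a direction $\nu$ are bounded by $c\|Z\|\|\nu\|$ and $c\|Z\|\|\nu\|^2$.
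\item[(b)] $\|\mathcal T_t\rho-\rho_\infty\|_1\to0$ for every state $\rho$.
\item[(c)] On two bounded intervals separated by a time $t$, the stationary output state is within $ce^{-t/c}$ of the product of its marginals in trace norm.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
A displacement is generated by a quadrature $Q$, which we may center. If $Q$ has variance $\sigma^2$ in a Gaussian state $\rho$, then $\|[Q,\rho]\|_1\le2\sigma$ and $\|[Q,[Q,\rho]]\|_1\le6\sigma^2$. Since $\Xi$ is bounded, (a) follows.

Next, take two Gaussian states on a fixed number of modes, with bounded covariances $V,V'$ and means $\bar x,\bar x'$. Put $\delta=\|V-V'\|$. Random Gaussian displacements of covariance at most $2\delta I$ bring both covariances to $V+\delta I$. The first commutator bound then shows that the trace distance is $O(|\bar x-\bar x'|+\sqrt\delta)$. This proves (b) for coherent states. Their span is dense in the trace class and $\mathcal T_t$ is a contraction, so (b) holds in general.

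For (c), let $\psi$ be a Gaussian purification of $\rho_\infty$. The same estimate shows that $(\mathrm{id}\otimes\mathcal T_t)(\psi\psi^*)$ is within $ce^{-t/c}$ of the product of its marginals. At the end of the first interval, the joint state of the earlier output and the plant is obtained from $\psi$ by a channel on the purifying system. The later output is obtained by a channel from the plant. Channels do not increase trace distance.
\end{IEEEproof}

\begin{lemma}\label{lem:pure}
For every $\delta>0$ and all large $L$, there is a measurable map $b\mapsto r_b$ from $\Omega_L$ to unit vectors of definite parity in $\mathcal H$ such that
\[
\int_{\Omega_L}\Tr\big[(I-r_br_b^*)\,\I_b\rho_\infty\big]\,db\le\delta .
\]
\end{lemma}
\begin{IEEEproof}
For positive trace-class $\rho$, put
\[
\iota(\rho)=\Tr\rho-\|\rho\|=\min_{\|r\|=1}\Tr[(I-rr^*)\rho],\qquad \Phi_L(\rho)=\int_{\Omega_L}\iota(\I_a\rho)\,da .
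\]
Both functions are concave, positively homogeneous and $1$-Lipschitz in trace norm. The function $\Phi_L$ vanishes on operators of rank one. Comparing $\rho$ with its leading eigencomponent therefore gives $\Phi_L\le\iota$. It follows that $\Phi_{t+L}(\rho)=\int_{\Omega_t}\Phi_L(\I_a\rho)\,da\le\Phi_t(\rho)$. Thus $\Phi_L$ decreases to a function $\Phi$ with the same properties, and
\begin{equation}\label{eq:harm}
\Phi(\rho)=\int_{\Omega_t}\Phi(\I_a\rho)\,da\qquad\text{for all }t .
\end{equation}
Let $\kappa=\Phi(\rho_\infty)$. Jensen's inequality gives $\Phi(\rho)\le\Phi(\mathcal T_t\rho)$, so $\Phi(\rho)\le\kappa\Tr\rho$ by Lemma \ref{lem:gauss}(b). Let $\sigma_t=\I_\emptyset\rho_\infty$ correspond to no click on $[0,t]$, and let $p_t=\Tr\sigma_t$. Separating this atom in \eqref{eq:harm} gives $\kappa\le\iota(\sigma_t)+(1-p_t)\kappa$. If $p_t>0$, then
\begin{equation}\label{eq:kappa}
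\kappa\le\iota(\sigma_t/p_t)\le1-\Tr[(\sigma_t/p_t)^2].
\end{equation}

To evaluate the right side, start from any centered Gaussian state. Project the first $N$ modes of an orthonormal basis of the output on the vacuum, and let $N\to\infty$. Since $\log\det M\le\Tr(M-I)$, each projection has probability at least $e^{-\bar n}$, where $\bar n<\infty$ is the mean number of clicks on $[0,t]$. Hence the empty record has positive probability. The covariances \eqref{eq:schur} converge to the Kalman error covariance $V_t$ for the classical version of \eqref{eq:free} with additional unit white noise in the measurement. The purity given the empty record is therefore $(\det V_t)^{-1/2}$, where
\[
\dot V=\tilde AV+V\tilde A^T+\tfrac12BB^T-\tfrac12VC^TCV,\qquad \tilde A=A-\tfrac12BC .
\]
Because $A$ is Hurwitz, $(\tilde A,B)$ is stabilizable and $(C,\tilde A)$ is detectable. So $V_t$ has a limit that does not depend on $V_0\ge0$ \cite{KS}. A pure initial state stays pure, so this limit has determinant one. By \eqref{eq:kappa}, $\kappa=0$.

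Finally, $\I_b\rho_\infty$ commutes with the plant parity, because $\rho_\infty$ does and $U$ conserves total parity. It therefore has a leading eigenvector of definite parity. Choosing an approximate one from a countable dense set of such vectors makes the choice measurable.
\end{IEEEproof}

Let $p_\zeta$ be the density of the counting record on $[0,T]$ when the fault-free plant starts in $\rho_\infty$ and the input is a coherent state of amplitude $\zeta\in L^2([0,T];\C^m)$. The input quadratures then have mean $2\zeta$. By linearity, the same law results from displacing the stationary output by $\mathcal R\zeta$, the zero-state response of \eqref{eq:free} to $2\zeta$.

\begin{lemma}\label{lem:odd}
For every $\delta>0$ there is $L\ge1$ with the following property. For every $T>3L$ there are a set $\Omega^o\subset\Omega_T$ and a complex-linear contraction $\zeta\mapsto v_\zeta$ from $L^2([L,T-2L];\C^m)$ to $L^2(\Omega^o)$ such that, for $\|\zeta\|\le1$,
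\begin{equation}\label{eq:odd}
\int_{\Omega^o}\big|p_\zeta-|v_\zeta|^2\big|\,da\le c\|\zeta\|^4+\delta,\qquad
\|\zeta\|^2-\|v_\zeta\|^2\le c\|\zeta\|^4+\delta .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Apply Lemma \ref{lem:pure} with error $\delta_1$. Split a record as $a=(b,a')$ at time $L$, and let $b'$ be its part on $[T-L,T]$. For a vector $\psi$ in the input Fock space over $[L,T]$, define
\begin{equation}\label{eq:W}
(W\psi)(a)=(\Tr\I_b\rho_\infty)^{1/2}\,\big\langle r_{b'},\,[U_{L,T}(r_b\otimes\psi)](a')\big\rangle .
\end{equation}
This is a linear contraction into $L^2(\Omega_T)$. Let $\Omega^o$ be the set of records for which the number of clicks in $a'$, plus the parities of $r_b$ and $r_{b'}$, is odd. By parity conservation, $W$ maps odd vectors to functions supported in $\Omega^o$, and even vectors to functions supported in its complement.

Let $\psi$ be the coherent vector of amplitude $\zeta$. Then $|W\psi|^2$ is the record density in an experiment with two modifications. At time $L$ the plant state is replaced by $r_b$. At time $T$ the plant is tested for being in the state $r_{b'}$, and the run is discarded if the test fails.

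The replacement changes the joint state of record and plant by at most $2\sqrt{\delta_1}$ in trace norm. Without it, the unconditional plant state at time $T-L$ is $\rho_\infty$ displaced by at most $ce^{-L/c}$, since $\zeta$ vanishes after $T-2L$. The test would then fail with probability at most $\delta_1+ce^{-L/c}$. Taking $\delta_1$ small and $L$ large, we obtain, uniformly in $T$ and $\zeta$,
\begin{equation}\label{eq:close}
1-\|W\psi\|^2\le\delta,\qquad\int\big|p_\zeta-|W\psi|^2\big|\,da\le\delta .
\end{equation}

Regard $\zeta$ as a one-photon vector and put $v_\zeta=W\zeta$. The odd part $\psi_o$ of $\psi$ satisfies $\|\psi_o-\zeta\|\le c\|\zeta\|^3$, and $W\psi=W\psi_o$ on $\Omega^o$. This gives the first bound in \eqref{eq:odd}. The odd and even parts of $\psi$ have orthogonal images and $W$ contracts both, so $\|\psi_o\|^2-\|W\psi_o\|^2\le\delta$ by \eqref{eq:close}. This gives the second.
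\end{IEEEproof}

\begin{lemma}\label{lem:block}
Let Assumption \ref{as:fault} hold with $\J=I$, and let $\eta>0$. There are constants $\tau,K$, a randomized counting experiment of duration $\tau$, and a bounded statistic $Y\in\R^d$ with the following property. Repeat the experiment on any number of consecutive blocks, with independent randomization. Suppose that the stationary output in block $j$ is displaced by a deterministic $\mu^{(j)}\in L^2[0,\tau]$. Then, for all $\vartheta,q_j\in\R^d$,
\begin{align}
|\E Y_j-\vartheta|&\le K\big(|\vartheta|^2+\|\mu^{(j)}-\mu_\vartheta\|\big),\label{eq:bias}\\
\mathrm{Var}\sum_jq_j^TY_j&\le\sum_j\Big(\frac{2+\eta}{\tau}+K\|\mu^{(j)}\|\Big)|q_j|^2 .\label{eq:var}
\end{align}
\end{lemma}
\begin{IEEEproof}
Fix a small $\eps>0$. Take $L$ from Lemma \ref{lem:odd} with $\delta=\eps^4$, and let $T\ge L\eps^{-4}$. The constants in $O(\cdot)$ below do not depend on $\eps$, $L$ or $T$. Put $\zeta_\vartheta=\frac12\nu_\vartheta1_{[L,T-2L]}$. By \eqref{eq:J} and stability,
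\begin{equation}\label{eq:trunc}
\|\zeta_\vartheta\|^2=\tfrac14(T+O(L))|\vartheta|^2,\qquad
\|\mu_\vartheta-\mathcal R\zeta_\vartheta\|_{L^2[0,T]}=O(\sqrt L\,|\vartheta|).
\end{equation}
Let $\mathcal Z\subset L^2([L,T-2L];\C^m)$ be a subspace of complex dimension $d$ containing all $\zeta_\vartheta$. For $\zeta\in\mathcal Z$, write $v_\zeta(a)=\langle v(a),\zeta\rangle$ with $v(a)\in\mathcal Z$. Taking $\|\zeta\|=\eps$ in \eqref{eq:odd} gives $M:=\int_{\Omega^o}vv^*da=I+O(\eps^2)$.

\emph{Step 1: the experiment.} Draw $\phi$ uniformly from the unit sphere of $\mathcal Z$, add $\mathcal R(\eps\phi)$ to the output, and count photons on $[0,T]$. Define
\begin{equation}\label{eq:S}
S=\frac{v(a)}{\eps\langle\phi,v(a)\rangle}\quad\text{if }a\in\Omega^o\text{ and }|\langle\phi,v(a)\rangle|^2>\eps\|v(a)\|^2,
\end{equation}
and $S=0$ otherwise. Then $\|S\|\le\eps^{-3/2}$. For fixed $v\ne0$, the inequality in \eqref{eq:S} holds with probability $(1-\eps)^{d-1}$.

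\emph{Step 2: moments.} Suppose that the signal is $\mathcal Rz$ with $z\in\mathcal Z$ and $\|z\|\le\eps$. By \eqref{eq:odd}, up to $O(\eps^4)$ in $L^1(\Omega^o)$, the record has density
\[
|\langle v,z+\eps\phi\rangle|^2=|\langle v,z\rangle|^2+\eps\langle v,z\rangle\langle\phi,v\rangle+\eps\langle z,v\rangle\langle v,\phi\rangle+\eps^2|\langle v,\phi\rangle|^2 .
\]
Replacing $\phi$ by $e^{i\varphi}\phi$ multiplies $S$ by $e^{i\varphi}$. After averaging over $\varphi$, only the second term contributes to $\E S$. At $z=0$, the same average removes $\langle\zeta,S\rangle^2$. Therefore
\begin{align}
\E_zS&=(1-\eps)^{d-1}Mz+O(\eps^{5/2}),\label{eq:m1}\\
\E_0(\mathrm{Re}\langle\zeta,S\rangle)^2&=\tfrac12(1-\eps)^{d-1}\langle\zeta,M\zeta\rangle+O(\eps)\|\zeta\|^2,\qquad\zeta\in\mathcal Z.\label{eq:m2}
\end{align}

\emph{Step 3: calibration.} Define $Y'\in\R^d$ by $q^TY'=(4/T)\mathrm{Re}\langle\zeta_q,S\rangle$. Then $|Y'|=O(\eps^{-3/2}T^{-1/2})$. Let $\bar Y(\vartheta)$ be its mean under the signal $\mu_\vartheta$, and put $\varrho=\eps^2T^{-1/2}$. For $|\vartheta|\le\varrho$, \eqref{eq:trunc} gives $\|\zeta_\vartheta\|=O(\eps^2)$ and $\|\mu_\vartheta-\mathcal R\zeta_\vartheta\|=O(\eps^4)$. By \eqref{eq:m1} and Lemma \ref{lem:gauss}(a),
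\[
\bar Y(\vartheta)=\vartheta+O(\sqrt\eps\,\varrho)\qquad\text{for }|\vartheta|\le\varrho .
\]
Lemma \ref{lem:gauss}(a) also bounds the second derivative of $\bar Y$ on all of $\R^d$ by $O(\eps^{-3/2}T^{1/2})=O(\sqrt\eps/\varrho)$. Taylor's formula at radius $\varrho$ then gives $D\bar Y(0)=I+O(\sqrt\eps)$. Set
\begin{equation}\label{eq:Y}
Y=D\bar Y(0)^{-1}\big(Y'-\bar Y(0)\big).
\end{equation}
Taylor's formula and Lemma \ref{lem:gauss}(a) give \eqref{eq:bias}. By \eqref{eq:trunc} and \eqref{eq:m2}, the covariance of $Y$ without signal is at most $(2+O(\sqrt\eps))T^{-1}I$. A signal $\mu$ changes it by at most $K\|\mu\|$ in norm.

\emph{Step 4: different blocks.} Let $\tau=T+\sqrt T$, and discard the output on $[T,\tau]$. Displacements act separately on the blocks, so Lemma \ref{lem:gauss}(c) gives, for $i\ne j$,
\[
|\mathrm{Cov}(q_i^TY_i,q_j^TY_j)|\le O(\eps^{-3}T^{-1})\,e^{-|i-j|\sqrt T/c}\,|q_i||q_j| .
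\]
Choosing first $\eps$ small and then $T$ large proves \eqref{eq:var}.
\end{IEEEproof}

\begin{theorem}\label{th:count}
Let Assumptions \ref{as:plant} and \ref{as:fault} hold, and let $\eta>0$. There is a counting controller such that, for all large $t$ and uniformly in $\theta$,
\begin{equation}\label{eq:main}
t\,\E_\theta\big[(\hat\theta_t-\theta)(\hat\theta_t-\theta)^T\big]\le(2+\eta)\J^{-1}.
\end{equation}
In particular, $\gamma\le2+\eta$, the residual fault satisfies $t\,\E|f+u|^2\le(2+\eta)\Tr(C_f\J^{-1}C_f^T)$ for large $t$, and the plant variables are bounded in mean square.
\end{theorem}
\begin{IEEEproof}
Take $\J=I$ and use Lemma \ref{lem:block} with $\eta/2$. The controller works in stages $i=1,2,\dots$. In stage $i$ it waits for a time $i$, and then uses heterodyne detection for a time $i^3$. Least squares gives an estimate $\tilde\theta$ whose error is centered Gaussian with covariance $O(i^{-3})$. The controller waits for a further time $i$, subtracts $\mu_{\tilde\theta}$ from the output, and runs $i^4$ counting blocks. If these start at the times $t_j$, it sets
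\[
\theta_i=\tilde\theta+i^{-4}\sum_je^{-\Lambda t_j}Y_j,\qquad e_i=\theta_i-\theta .
\]
The signal in block $j$ is $\mu_\vartheta$ with $\vartheta=e^{\Lambda t_j}(\theta-\tilde\theta)$.

First replace the state of the heterodyne and counting intervals by the product of its marginals. Conditioning on $\tilde\theta$ and using \eqref{eq:bias} and \eqref{eq:var} gives
\begin{equation}\label{eq:stage}
\E e_i=O(i^{-3}),\qquad\E e_ie_i^T\le\frac{2+\eta/2+o(1)}{i^4\tau}\,I .
\end{equation}
By Lemma \ref{lem:gauss}(c), the replacement changes the law of $e_i$ by $O(e^{-i/c})$ in total variation. Under both laws $e_i$ has bounded fourth moments, because $|e_i|\le|\tilde\theta-\theta|+\sup|Y|$. By the Cauchy--Schwarz inequality, \eqref{eq:stage} therefore holds for the true state. The same argument gives $\mathrm{Cov}(e_i,e_l)=O(e^{-l/c})$ for $i<l$.

During stage $n+1$, use $\hat\theta_t=N_n^{-1}\sum_{i\le n}i^4\theta_i$, where $N_n=\sum_{i\le n}i^4\sim n^5/5$. Its covariance is at most $(2+\eta/2+o(1))(N_n\tau)^{-1}I$. Its squared bias is $O(n^{-6})=o(1/N_n)$. Since $t=(1+o(1))N_n\tau$, \eqref{eq:main} follows, and the fraction of time spent on heterodyne detection tends to zero. The remaining claims hold because $\J$ commutes with $\Lambda$ and $A$ is Hurwitz.
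\end{IEEEproof}

\subsection{Sharpness of the constant}
All our lower bounds use the physically realizable one-mode plant
\begin{equation}\label{eq:one}
A=\begin{bmatrix}-1&0\\g&-1\end{bmatrix},\quad B=-\sqrt2I,\quad C=\sqrt2I,\qquad
\Xi(\omega)=\frac{i\omega-1}{i\omega+1}\begin{bmatrix}1&0\\\frac{2g}{1+\omega^2}&1\end{bmatrix}.
\end{equation}

\begin{theorem}\label{th:sharp}
There are a one-mode plant and a fault model satisfying Assumptions \ref{as:plant} and \ref{as:fault} for which every classical controller has $\gamma\ge2$, while a controller with quantum memory has $\gamma=1$.
\end{theorem}
\begin{IEEEproof}
Take $g=0$, $B_f=B$ and $D_f=I$. The output is in a coherent state. Choose the fault model so that
\[
\mu_\theta=\sum_{l=1}^4\theta_l\mu_l=\sqrt2\,[\theta_1\cos t+\theta_2\sin t,\ \ \theta_3\cos2t+\theta_4\sin2t]^T .
\]
Then $\J=I$. Over each period, the four observables $\int\mu_l^Tdy$ commute and have mean $2\pi\theta$ and covariance $2\pi I$. Measuring them gives $\gamma=1$.

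Now let $\{M_a\}$ be any measurement of a coherent state $\psi$, and let $F(\nu)$ be its Fisher information for a displacement in the direction $\nu$. We use the known tradeoff $F(\nu)+F(\Theta\nu)\le\|\nu\|^2$ (cf.\ \cite{GM}). To verify it, note that the two tangent vectors are $\psi'$ and $\pm i\psi'$, with $\|\psi'\|=\|\nu\|/2$. The squared derivatives of the outcome density sum to
\[
4|\langle\psi,M_a\psi'\rangle|^2\le4\langle\psi,M_a\psi\rangle\langle\psi',M_a\psi'\rangle .
\]
Dividing by the density and integrating proves the tradeoff.

At every time, $\sum_l\mu_l\mu_l^T=2I$. On an interval of length $\Delta$, replacing each $\mu_l$ by its initial value changes $F(\mu_l)$ by $O(\Delta^2)$. Hence $\sum_lF(\mu_l)\le2\Delta+O(\Delta^2)$. Different intervals are in a product state, and conditional Fisher informations add. Letting $\Delta\to0$ gives $\Tr F_t\le2t$ for every classical controller. By \eqref{eq:vt} with $d=4$, $\gamma\ge2$.
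\end{IEEEproof}

\subsection{Homodyne controllers}
For integers $k\ge1$ and $R\ge2$, put $\omega_j=R^j$ and
\[
s(t)=\sqrt2\,[\cos\omega_1t,\ \sin\omega_1t,\ \dots,\ \cos\omega_kt,\ \sin\omega_kt]^T .
\]
For large $g$, the condition $G\Theta G^T=0$ will force a curve $X$ in $\R^{2k}$, built from the weights of the estimator, to satisfy $X\wedge X''\approx0$. This is the equation of motion in a central force field. Such motion is planar, which limits the information to that of two parameters.

\begin{lemma}\label{lem:plane}
For every $k$ and $\eta>0$ there are $R$ and $M$ such that every $X\in H^2([0,2\pi];\R^{2k})$, with $h=X-X''$, satisfies
\begin{equation}\label{eq:window}
\Big(\int_0^{2\pi}h^Ts\,dt\Big)^2\le4\pi(1+\eta)Q(X),\qquad Q(X)=\|h\|^2+\eta\|X\|^2+M\int_0^{2\pi}|X\wedge X''|\,dt .
\end{equation}
\end{lemma}
\begin{IEEEproof}
We first show that $X\wedge X''=0$ implies
\begin{equation}\label{eq:exact}
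\Big(\int_0^{2\pi}h^Ts\,dt\Big)^2\le\big(4\pi+O(R^{-1/2})\big)\|h\|^2,
\end{equation}
with a constant depending only on $k$. In this case $X\wedge X'$ is constant. If it is nonzero, then $X$ and $h$ take values in its two-dimensional range. Let $P$ be the projection onto that range. Since $\int_0^{2\pi}ss^Tdt=2\pi I$, we have $\|Ps\|^2=4\pi$, and \eqref{eq:exact} follows.

Suppose that $X\wedge X'=0$. Outside the relatively open set where $(X,X')\ne0$, we have $h=0$ almost everywhere. Let $E$ be a component of that set, of length $|E|$. On $E$, the vectors $X$ and $X'$ span a line that varies continuously. It is locally constant where $X\ne0$, and the zeros of $X$ in $E$ are isolated. Hence $X=\varphi e$ on $E$, for a scalar function $\varphi$ and a fixed unit vector $e$.

If $E$ contains neither $0$ nor $2\pi$, then $\varphi$ and $\varphi'$ vanish at both of its ends. So $\varphi-\varphi''$ is orthogonal to $\exp(t)$ on $E$, and
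\[
\Big|\int_Eh^Ts\,dt\Big|\le\|h\|_{L^2(E)}\,\mathrm{dist}_{L^2(E)}\big(e^Ts,\ \R\exp(t)\big).
\]
Each entry of $s$ with $\omega_j|E|\le R^{-1/2}$ is uniformly within $O(R^{-1/2})$ of a multiple of $\exp(t)$ on $E$. Consider the Gram matrix on $E$ of the remaining entries. Its diagonal $2\times2$ blocks have trace $2|E|$. An entry linking frequencies $\omega_j<\omega_l$ is $O(1/\omega_l)$, and $\omega_l\ge R\omega_j>R^{1/2}/|E|$. The squared distance is therefore at most $(2+O(R^{-1/2}))|E|$.

At most two components contain $0$ or $2\pi$. For these, the full Gram matrix gives $\|e^Ts\|^2_{L^2(E)}\le2|E|+O(1/R)$. Summing over the components with the Cauchy--Schwarz inequality proves \eqref{eq:exact}.

Fix $R$ so that the constant in \eqref{eq:exact} is less than $4\pi(1+\eta)$. Suppose that \eqref{eq:window} fails for $M=1,2,\dots$, and normalize the counterexamples $X_M$ so that $Q(X_M)=1$. They are bounded in $H^2$. A subsequence converges to some $X$, weakly in $H^2$ and uniformly. Then $X_M\wedge X_M''$ converges weakly to $X\wedge X''$, and it also tends to zero in $L^1$. Thus $X\wedge X''=0$, $\|h\|\le1$ and $(\int h^Ts)^2\ge4\pi(1+\eta)$. This contradicts \eqref{eq:exact}.
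\end{IEEEproof}

For the plant \eqref{eq:one} and a deterministic path $G(\cdot)$, let $\mathcal F_t(\mu)$ be the Fisher information of the record on $[0,t]$ for the amplitude of an output signal $[0\ \ \mu]^T$.

\begin{lemma}\label{lem:info}
For every $k$ and $\eta>0$ there are $R$ and $g$ with the following property. For every deterministic $G(\cdot)$, and every function $\chi$ with values $\pm1$ that has $N$ jumps in $[0,t+2\pi]$,
\begin{equation}\label{eq:info}
\sum_{l=1}^{2k}\mathcal F_t(\chi s_l)\le(2+\eta)(t+2\pi+2\pi kN).
\end{equation}
\end{lemma}
\begin{IEEEproof}
The record is a Gaussian shift experiment, so
\begin{equation}\label{eq:dual}
\sum_l\mathcal F_t(\chi s_l)=\sup\Big\{2\int\chi\,h^Ts\,dt'-\mathcal V\Big\}.
\end{equation}
The supremum is over $2k$ linear statistics $\int(q_l\,dy_1+h_l\,dy_2+z_l^Td\tilde w)$ whose weights lie in the row space of $G$ at each time and vanish outside $[0,t]$. The number $\mathcal V$ is the sum of their variances. Let $X\in H^2(\R;\R^{2k})$ solve $X-X''=h$. By \eqref{eq:one}, with norms taken over $\R$,
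\[
\mathcal V=\|q+2gX\|^2+\|h\|^2+\|z\|^2,\qquad\|X\|\le\|h\| .
\]
The condition $G\Theta G^T=0$ gives $q_lh_j-h_lq_j=-z_l^T\Theta z_j$. Hence $|q\wedge h|\le|z|^2$ at each time. Since $X\wedge h=-X\wedge X''$,
\[
2g\int|X\wedge X''|\,dt'\le\|z\|^2+2\|q+2gX\|\|h\|\le\mathcal V .
\]

Choose $\eta_1>0$ with $2(1+\eta_1)(1+2\eta_1)\le2+\eta$. Take $R$ and $M$ from Lemma \ref{lem:plane} for $\eta_1$, and take $g\ge M/(2\eta_1)$. Cover $[0,t]$ by $\lceil t/2\pi\rceil$ periods of $s$. The values of $Q(X)$ on these periods sum to at most $(1+2\eta_1)\mathcal V$. A period on which $\chi$ is constant therefore contributes to \eqref{eq:dual} at most
\[
2\sqrt{4\pi(1+\eta_1)Q}-\frac{Q}{1+2\eta_1}\le2\pi(2+\eta).
\]
On each of the at most $N$ other periods, we use $\|s\|^2=4\pi k$ in place of \eqref{eq:window}, and obtain at most $2\pi k(2+\eta)$.
\end{IEEEproof}

Let $e_2=[0\ \ 1]^T$. A scalar fault is a \emph{force fault} if $(B_f,D_f)=(e_2,0)$, and an \emph{input fault} if $(B_f,D_f)=(Be_2,e_2)$.

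\begin{theorem}\label{th:hom}
For every $k\ge1$ and $\eta>0$ there are $R$ and $g$ with the following property. Let the plant \eqref{eq:one} have a force fault or an input fault that is a sum of sinusoids with frequencies $R,\dots,R^k$ and unknown amplitudes and phases. Then every homodyne controller has $\gamma\ge k-\eta$.
\end{theorem}
\begin{IEEEproof}
For either fault, the signal appears only in the second output quadrature, with nonzero gain at each frequency. Choose coordinates so that $\mu_\theta=[0\ \ s^T\theta]^T$. Then $d=2k$, and $\J=I$ by \eqref{eq:one}.

For given $\theta$, the Kalman filter writes the record as $dy_m=(\ell_0(t)+\ell(t)\theta)dt+dn$, where $n$ is a standard Wiener process and $\ell_0,\ell$ are predictable. The matrix $\ell$ is computed from the Riccati equation and a linear sensitivity equation. It thus depends on the record only through the path of $G$. The Fisher information is $F_t=\E_\theta\int_0^t\ell^T\ell\,dt'$. For each realized path of $G$, the integral is the Fisher information obtained when that path is fixed in advance. Lemma \ref{lem:info}, applied with $\eta'$ and $\chi=1$, gives $\Tr F_t\le(2+\eta')(t+2\pi)$. By \eqref{eq:vt}, $\gamma\ge2k/(2+\eta')$, which is at least $k-\eta$ for small $\eta'$.
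\end{IEEEproof}

\subsection{A stationary LQG problem}
Take the plant \eqref{eq:one} with an input fault, and choose $C_f$ and $\Lambda=-\Lambda^T$ with $C_fe^{\Lambda t}=s(t)^T$. In place of Assumption \ref{as:fault}, let
\begin{equation}\label{eq:ou}
f=C_f\xi,\qquad d\xi=(\Lambda-\lambda I)\xi\,dt+\sigma\sqrt{2\lambda}\,dw_f,
\end{equation}
where $w_f$ is an independent classical Wiener process and $\xi$ is stationary. The cost is the power of the uncompensated fault,
\[
\mathcal C=\limsup_{t\to\infty}\frac1t\int_0^t\E(f+u)^2\,dt' .
\]
The dynamics is linear and time invariant, all noise is Gaussian, and the cost is quadratic. Without control, the cost is $\mathcal C_0=2k\sigma^2$.

\begin{theorem}\label{th:lqg}
For every $k$ there are $R,g,\lambda,\sigma>0$ such that every homodyne controller has $\mathcal C\ge(1-3k^{-1/2})\,\mathcal C_0$, while some counting controller has $\mathcal C\le6k^{-1/4}\,\mathcal C_0$.
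\end{theorem}
\begin{IEEEproof}
Take $R$ and $g$ from Lemma \ref{lem:info} with $\eta=1/2$. Put $\sigma^2=\lambda\sqrt k$, and let $\lambda\to0$ with $k,R,g$ fixed. The fault has covariance $\sigma^2e^{-\lambda|t-t'|}s(t)^Ts(t')$ and spectral density
\[
\Psi(\omega)=\sum_{j=1}^k\sum_\pm\frac{2\lambda\sigma^2}{\lambda^2+(\omega\pm\omega_j)^2},\qquad\sup\Psi=2\sqrt k+o(1).
\]
The output signal is $[0\ \ \mu]^T$, where $\mu$ is an all-pass filtered version of $f$.

\emph{Homodyne controllers.} First let $G(\cdot)$ be deterministic, and put $\varphi_{t'}=\mathrm{Cov}(f(t'),\mu(\cdot))$. The record on $[0,t]$ reduces the variance of $f(t')$ by $\sup_Z\{2\,\mathrm{Cov}(f(t'),Z)-\mathrm{Var}\,Z\}$, where $Z$ ranges over linear statistics. This is at most $\mathcal F_t(\varphi_{t'})$, because $\mathrm{Var}\,Z$ is at least its fault-free value.

Write $\mathcal F_t(\varphi)=\langle\varphi,\mathsf F\varphi\rangle$, where $0\le\mathsf F\le I$ on $L^2[0,t]$. The operator $\int_\R\varphi_{t'}\varphi_{t'}^*\,dt'$ is a convolution with symbol $\Psi^2\le(\sup\Psi)\Psi$. The convolution with symbol $\Psi$ equals $\sigma^2\E\sum_l(\chi s_l)(\chi s_l)^*$, where $\chi$ is a random telegraph signal with jump rate $\lambda/2$. Taking traces against $\mathsf F$ and using \eqref{eq:info}, we get
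\[
\int_0^t\mathcal F_t(\varphi_{t'})\,dt'\le(\sup\Psi)\,\sigma^2\,\tfrac52(t+2\pi)(1+\pi k\lambda)\le3k^{-1/2}\,\mathcal C_0\,(t+2\pi)
\]
for small $\lambda$. This bounds the integrated reduction of the filtering variance for every path of $G$. For adaptive $G$, the conditional variance is given by the same Riccati equation along the realized path, so the bound still holds. Finally, $\E(f+u)^2$ is at least the mean conditional variance of $f$.

\emph{A counting controller.} For the fault model $s^T\theta$ we have $\J=I$. Take its blocks from Lemma \ref{lem:block} with $\eta=1$; they do not depend on $\lambda$. Let $N=\lfloor k^{-1/4}/(\lambda\tau)\rfloor$ and
\[
u(t)=-\frac1NC_f\sum_je^{\Lambda(t-t_j)}Y_j,
\]
where the sum is over the last $N$ completed blocks, with starting times $t_j$. The vector $\xi(t)-e^{\Lambda(t-t')}\xi(t')$ has covariance at most $2\sigma^2\lambda|t-t'|I$. Since the plant is stable, the following bounds hold in root mean square:
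\[
|\xi(t_j)|^2=O(\lambda),\qquad\|\mu^{(j)}-\mu_{\xi(t_j)}\|=O(\lambda),\qquad\|\mu^{(j)}\|=O(\sqrt\lambda).
\]
Condition on the path of $\xi$, and apply \eqref{eq:bias} with $\vartheta=\xi(t_j)$ together with \eqref{eq:var}. As $|C_f|^2=2k$, for all $t\ge N\tau$ we obtain
\[
\E(f+u)^2\le2k\Big[\frac{3+o(1)}{N\tau}+2\sigma^2\lambda(N+1)\tau\Big]+o(\lambda)=\big(5k^{-1/4}+o(1)\big)\,\mathcal C_0 .
\]
Any sufficiently small $\lambda$ gives both claims.
\end{IEEEproof}

\section{Counting-Based Fault-Tolerant Controller Synthesis}\label{sec:design}
\subsection{Design procedure}
The controller of Theorem \ref{th:count} is obtained as follows.
\begin{enumerate}
\item Compute $\nu_\theta$ and $\J$ from the frequency response. Choose $\eps$, $L$ and $T$, in that order, as in Lemma \ref{lem:block}.
\item In each block, subtract the known effect of $u$ and the preliminary estimate of the fault signal. Add the random reference $\mathcal R(\eps\phi)$ and record the click times.
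\item Find $r_b$ and $r_{b'}$ from the first and last $L$ time units of the record. If the parity count is even, set $S=0$. Otherwise compute $v(a)$ from the $d$ one-photon amplitudes \eqref{eq:W}, and use \eqref{eq:S}.
\item Form $Y$ by \eqref{eq:Y}, average over the blocks, and apply $u=-C_fe^{\Lambda t}\hat\theta_t$.
\end{enumerate}
The replacement and the test in the proof of Lemma \ref{lem:odd} are used only in the analysis. The controller never acts on the plant except through $u$.

\begin{remark}
For fixed $\eta$, the counters need not be perfectly efficient. In Steps 2 and 3 of Lemma \ref{lem:block}, the mean number of clicks in a block is bounded once $T$ is fixed. A known efficiency close enough to one therefore changes the law of the record by at most $\eps^4$. If \eqref{eq:Y} is calibrated with this efficiency, the lemma and its consequences remain valid. We have not estimated the tolerable loss, the block length or the gain $g$. For strongly squeezing plants these requirements may be severe.
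\end{remark}

\subsection{An illustrative example}
The example in \cite{WD} has the matrix $A$ of \eqref{eq:one} with $g=3$ and a force fault, though its field couplings are different. For the plant \eqref{eq:one}, a homodyne measurement of $y_2-\kappa y_1$ has noise spectrum
\[
1+\Big(\frac{2g}{1+\omega^2}-\kappa\Big)^2 .
\]
The choice $\kappa=2g/(1+\omega_j^2)$ reaches the quantum limit for the $j$th harmonic. For large $g$ it gives almost no information on the others. Cycling through the $k$ settings with linearly growing dwell times gives $\gamma=k$. Theorem \ref{th:hom} shows that, for suitable $R$ and $g$, no modulation, feedback or nonlinear processing of homodyne signals improves on this by more than $\eta$.

Three harmonics already separate the two kinds of controller. For suitable $R$ and $g$, every homodyne controller then has $\gamma\ge2.9$, and a counting controller has $\gamma\le2.1$.

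\section{Conclusion}\label{sec:concl}
For stable linear quantum plants with vacuum inputs, fully detected outputs and identifiable harmonic faults, quantum memory in the receiver is worth at most a factor of two in asymptotic mean square error, and this factor occurs. Restricting the controller to homodyne detection can cost an arbitrarily large factor, also in stationary LQG control of one mode. It remains open what classical controllers can achieve with substantial loss, with thermal inputs, or for general faults of bounded amplitude and rate.

\end{document}
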